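# Light Tails Imply Dimension-Free Mixing in Threshold Autoregressions with Smooth Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference in high-dimensional threshold regressions with time series rests on two assumptions: a tail bound for the regressors, and a dependence bound whose constants do not grow with the dimension. This paper shows that, in a self-exciting threshold vector autoregression, the first implies the second. The model has one linear threshold variable, boundedly many lags and regimes, coefficients of bounded norm, and innovations whose log-density has curvature bounded below. No stability or contraction condition is imposed. If a stationary solution has tails of order $\exp(-x^\nu)$ in every direction for some $\nu>1$, then every $h$-dimensional projection is $\beta$-mixing at rate $C\sqrt h\,e^{-ck}$, with $C$ and $c$ free of the dimension. The implication fails for every $\nu<1$. The link between tails and mixing is a deterministic gain. With sub-Gaussian innovations, finiteness of this gain is necessary and sufficient for a sub-Gaussian stationary solution to exist. For two-regime models with a sub-Gaussian design, we deduce Lasso oracle inequalities and, under a fixed jump and sparsity conditions, uniformly valid confidence intervals, with no dependence assumption.

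*JEL classification:* C12, C13, C24, C32.

## 1 Introduction

When a threshold regression is fitted to a time series, the threshold variable is often a lag of the system under study (Tong and Lim, 1980). Let $X_t\in\mathbb R^p$ follow

$$X_t=a_{r_t}+A_{r_t}Z_{t-1}+B_{r_t}\varepsilon_t,\qquad r_t=r\iff Q_{t-d}\in I_r. \tag{1.1}$$

Here $Z_t=(X_t',\dots,X_{t-\ell+1}')'$ collects $\ell$ lags, $Q_t=w'X_t$ for a unit vector $w$, and $1\le d\le\ell$. The intervals $I_1,\dots,I_R$ partition the real line from left to right. Each equation of (1.1) is a threshold regression, and $p$ may be far larger than the sample size.

For independent observations, Lee et al. (2016) and Callot et al. (2017) analyze the threshold Lasso. Yan (2023) desparsifies it, following van de Geer et al. (2014), to obtain confidence intervals. Section 8.7 of Yan (2023) proposes to cover threshold autoregressions by assuming geometric strong mixing. It also takes the regressors to be independent of the errors, which (1.1) violates. Li and Yan (2024) treat time series under near-epoch dependence, and the general Lasso theory of Wong et al. (2020) starts from mixing. All these approaches need control of the dependence as $p$ grows. The question is whether (1.1) provides it.

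In a linear autoregression, the design assumption already does. If $\Sigma=A\Sigma A'+I$ and $\|\Sigma\|\le K^2$, then $\|A^k\|^2\le K^2(1-K^{-2})^k$. A threshold model has no such identity. Its regression function jumps, and a change of regime can move the state by a distance of order $\sqrt p$. Stable regimes can produce an explosive process, and a stationary process can have an explosive regime.

The classical ergodic theory of (1.1) is for fixed $p$. Chan and Tong (1985) and Duffy et al. (2023) derive ergodicity from stability of the noise-free system when that system is continuous. Cline and Pu (2004) give a sharp Lyapunov exponent criterion. Liebscher (2005) and Kheifets and Saikkonen (2020) use the joint spectral radius, which requires stability along every sequence of regimes. In a high-dimensional setting, Halder and Michailidis (2022) verify drift and minorization conditions for threshold autoregressions. Minorization of the whole state generally gives constants that deteriorate quickly with $p$ (Qin and Hobert, 2021), and Han and Wu (2019) warn against using fixed-dimensional mixing results in triangular arrays.

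This paper makes three contributions, all under the regularity conditions of Assumption 1.

The main one is Theorem 2. A tail bound of order $\exp(-x^\nu)$, $\nu>1$, on the law of a *single observation* forces geometric mixing of all low-dimensional projections, with constants free of $p$. The sub-Gaussian design assumption used for independent data therefore already contains the dependence assumption. We know of no earlier result, even for fixed $p$, that bounds the mixing rate of (1.1) by its marginal tails. Theorem 3 shows that the exponent one is critical.

The second is a characterization. We attach to (1.1) a deterministic number $G$, its gain. If $G$ is finite, the model mixes at a dimension-free rate, even if a regime is explosive and the innovations have only a large finite number of moments (Theorem 1). With sub-Gaussian innovations, $G<\infty$ is necessary and sufficient for a sub-Gaussian stationary solution (Corollary 1).

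The third is statistical. For two regimes and a sub-Gaussian design, Theorems 4 and 5 give oracle inequalities and uniform inference with no assumption on dependence or stability. The inference result requires a fixed jump and an approximately sparse row of the inverse design matrix.

Several tools are borrowed. The gain is a version of the energy-to-peak gain of control theory, and Lemma 1 is in the spirit of Datko (1970). Coupling a few determining coordinates, so that the others follow, comes from the study of stochastic partial differential equations (Kuksin and Shirikyan, 2001; Hairer, 2002; Mattingly, 2002). There, dissipation in the equation makes the other coordinates follow. Here we deduce from the tails that the threshold variable is determining.

Section 2 sets out the model and Section 3 states the results on dependence. Sections 4 and 5 treat estimation and inference, and Section 6 concludes. The proofs are in the Appendix.

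## 2 The Model

### Notation

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, and $\|\cdot\|$ for the operator norm. For a random vector $\xi$, put
$$\|\xi\|_{(q)}=\sup_{|v|=1}(E|v'\xi|^q)^{1/q}.$$
We call $\xi$ sub-Gaussian with constant $K$ if $\|\xi\|_{(q)}\le K\sqrt q$ for all $q\ge2$. Positive constants $C,c$ may change from line to line. They never depend on $p$.

In a *solution* of (1.1), $\varepsilon_t$ is independent of $(X_s)_{s<t}$. Stationarity is strict, and uniqueness is in law. For a stationary solution and a $p\times h$ matrix $W$, define
$$\beta_W(k)=E\,\big\|\,\mathbb P\{(W'X_t)_{t\ge k}\in\cdot\mid X_s,\ s\le0\}-\mathbb P\{(W'X_t)_{t\ge k}\in\cdot\}\big\|_{TV}.$$
The conditioning is on the past of the whole system. Hence $\beta_W$ dominates the usual $\beta$-mixing and strong mixing coefficients of $(W'X_t)$.

**Assumption 1.** *For a constant $M\ge2$:*

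*(i) $2\le R\le M$ and $\ell\le M$. Each $I_r$ has length at least $1/M$, and its finite endpoints lie in $[-M,M]$. Each of $|a_r|$, $\|A_r\|$, $\|B_r\|$ and $\|B_r^{-1}\|$ is at most $M$.*

*(ii) The $\varepsilon_t$ are i.i.d. with mean zero and $\|\varepsilon_t\|_{(2)}\le M$. They have a positive density $f$ such that $\log f(x)+M|x|^2/2$ is convex.*

Part (i) is not a stability condition, since $M$ may be large. Part (ii) covers well-conditioned Gaussian vectors, and their sums with independent centered vectors of bounded covariance. It also covers vectors of independent Student $t$ coordinates with finite variance.

### 2.1 The gain

At large scales the thresholds collapse to zero and the intercepts vanish. A sequence of vectors $x_t$ and regimes $r_t$ obeys the *sign rule* if
$$r_t=R\ \text{ when } w'x_{t-d}>0,\qquad r_t=1\ \text{ when } w'x_{t-d}<0 .$$
When $w'x_{t-d}=0$, every regime is allowed. The *inputs* of the sequence are $u_t=x_t-A_{r_t}z_{t-1}$, where $z_t=(x_t',\dots,x_{t-\ell+1}')'$. A *skeleton path* obeys the sign rule and has $x_t=0$ for $t\le0$. Taking suprema over skeleton paths, define

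$$G_T=\sup\Big\{|x_T|:\ \sum_{t=1}^T|u_t|^2\le1\Big\},\qquad G=\sup_TG_T. \tag{2.1}$$

We have $G_1=1$ and $G_T\le G_{T+1}\le(1+M\sqrt\ell)G_T$.

In a stable linear model, $G^2$ is the largest eigenvalue of the stationary covariance under unit noise. If $\ell=1$ and every $\|A_r\|\le\rho<1$, then $G^2\le1/(1-\rho^2)$. Contraction is not needed, however. Take $p=\ell=1$ and $R=2$, with $A_1=-10$ and $A_2=0$. The negative part of $x_t$ is then at most $|u_t|$, so $|x_t|\le10|u_{t-1}|+|u_t|$ and $G^2\le101$.

## 3 Dependence in High Dimensions

### 3.1 From the gain to mixing

**Theorem 1.** *Let Assumption 1 hold and let $G\le\bar G<\infty$. There is $q_0\ge2$, depending only on $(M,\bar G)$, with the following property. If $\|\varepsilon_t\|_{(q_0)}\le K$, then (1.1) has a unique stationary solution, and:*

*(i) $\|X_t\|_{(q)}\le C\|\varepsilon_t\|_{(q)}$ for every $q\ge q_0$, where $C$ depends only on $(M,\bar G)$.*

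*(ii) For every $h\ge1$, every $p\times h$ matrix $W$ and every $k\ge1$,*
$$\beta_W(k)\le C\sqrt h\,e^{-ck}, \tag{3.1}$$
*where $C$ and $c$ depend only on $(M,\bar G,K)$.*

The innovations may have polynomial tails, but the number of moments required grows with $\bar G$. Taking $W=I_p$ shows that the whole vector mixes in $O(\log p)$ steps.

**Remark 1.** The whole vector need not be strongly mixing at a dimension-free rate. Take standard Gaussian innovations, $Q_t=\varepsilon_{1t}$, $d=1$ and threshold zero. Let the other coordinates $Y_t$ follow $Y_t=\rho_{r_t}Y_{t-1}+\text{noise}$, with $\rho_1=1/4$ and $\rho_2=1/2$. Given the regimes, $Y_t\sim N(0,s_tI)$, where $s_t=1+\rho_{r_t}^2s_{t-1}$. These two maps send $[1,4/3]$ to disjoint subintervals. Knowing $s_k$ to within $c16^{-k}$ therefore reveals the sign of $Q_0$. Now $|Y_k|^2/(p-1)=s_k+O_P(p^{-1/2})$, so the strong mixing coefficient tends to $1/4$ at lags $k\le c\log p$. This is why (3.1) concerns projections, which are all that Sections 4 and 5 need.

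### 3.2 From the tails to mixing

We now replace the condition on the gain by a condition on one observation.

**Assumption 2.** *Model (1.1) has a stationary solution such that, for all unit vectors $v$ and all $x>0$,*
$$\mathbb P\{|v'X_t|>x\}\le2\exp\{-(x/K)^\nu\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\nu\in(1,2]$. Then $G\le C$, the stationary solution is unique, and (3.1) holds. All constants depend only on $(M,K,\nu)$.*

The idea is as follows. A large gain can be realized by a skeleton path of moderate length. The probability of steering the regimes along that path has a lower bound free of $p$. This produces a nearly exponential tail, which Assumption 2 forbids.

Theorems 1 and 2 combine to give an equivalence.

**Corollary 1.** *Let Assumption 1 hold with sub-Gaussian innovations. The following are equivalent:*

*(a) Assumption 2 holds for some $\nu\in(1,2]$;*

*(b) $G<\infty$;*

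*(c) model (1.1) has a sub-Gaussian stationary solution.*

*Each implies (3.1). The constants in each conclusion depend only on those in the hypothesis, on $M$, and on the sub-Gaussian constant of the innovations.*

In particular, such a model cannot have a stationary tail exponent strictly between one and two.

### 3.3 The exponent one is critical

**Theorem 3.** *For each $\nu\in(0,1)$ there is a sequence of bivariate two-regime models with standard Gaussian innovations that satisfy Assumptions 1 and 2 with common constants $(M,K,\nu)$, and for which no common constants $C,c$ give $\beta_w(k)\le Ce^{-ck}$ for all $k$.*

At $\nu=1$ the gain can be infinite. Take standard Gaussian innovations, $Q_t=X_{1t}=\varepsilon_{1t}$, and $X_{2t}=X_{2,t-1}\mathbf 1\{Q_{t-1}\ge0\}+\varepsilon_{2t}$. Then $G_T\ge\sqrt T$. Yet $X_{2t}$ is Gaussian with a geometrically distributed variance, so it has exponential tails. We do not know whether (3.1) always holds at $\nu=1$.

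## 4 Oracle Inequalities

Take $R=2$ and $I_1=(-\infty,\tau_0)$, where $\tau_0\in\mathbb T=[t_0,t_1]\subset[-M,M]$ is unknown and $(w,d,\ell)$ are known. Consider one equation of (1.1) that has no intercept:
$$Y_t=\mathbf X_t(\tau_0)'\alpha_0+U_t,\qquad \mathbf X_t(\tau)=\big(Z_{t-1}',\,Z_{t-1}'\mathbf 1\{Q_{t-d}<\tau\}\big)',\qquad t=1,\dots,n.$$
Here $\alpha_0=(\beta_0',\delta_0')'$. Write $\|\cdot\|_n$ for the empirical $L^2$ norm. Put $\mathcal L=\log(np)$ and $\lambda=\lambda_0\sqrt{\mathcal L/n}$. We use the estimator of Lee et al. (2016) with unit penalty weights:
$$(\hat\alpha,\hat\tau)\in\operatorname*{argmin}_{\alpha,\ \tau\in\mathbb T}\ \|Y-\mathbf X(\tau)\alpha\|_n^2+\lambda|\alpha|_1 .$$

**Assumption 3.** *The data come from a solution that satisfies Assumption 2 with $\nu=2$. The vector $\alpha_0$ has at most $s\ge1$ nonzero entries, $s\lambda\to0$, and $\mathcal L^7\le n$. The constant $\lambda_0$ is sufficiently large given $(M,K)$.*

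Let $e_Q$ be the unit vector with $e_Q'Z_{t-1}=Q_{t-d}$. Let $\delta_\perp$ be the component of $\delta_0$ orthogonal to $e_Q$. A nonzero $\delta_\perp$ makes the regression jump at the threshold.

Limits below are taken along any sequence of models with common constants, so the conclusions are uniform over such models.

**Theorem 4.** *Under Assumptions 1 and 3, with probability tending to one,*
$$\|\mathbf X(\hat\tau)\hat\alpha-\mathbf X(\tau_0)\alpha_0\|_n\le C\sqrt s\,\lambda,\qquad|\hat\alpha-\alpha_0|_1\le Cs\lambda .$$
*This includes the case $\delta_0=0$. If $|\delta_\perp|\ge\kappa$ for a constant $\kappa>0$, then also $|\hat\tau-\tau_0|\le Cs\lambda^2$.*

## 5 The Desparsified Lasso

Let $\Sigma=E\,\mathbf X_t(\tau_0)\mathbf X_t(\tau_0)'$ and $\hat\Sigma(\tau)=\mathbf X(\tau)'\mathbf X(\tau)/n$. Fix a coordinate $j$ and put $\Theta_j=\Sigma^{-1}e_j$. Following Cai et al. (2011), let $\hat\Theta_j$ minimize $|m|_1$ subject to $|\hat\Sigma(\hat\tau)m-e_j|_\infty\le\lambda$. With residuals $\hat U_t=Y_t-\mathbf X_t(\hat\tau)'\hat\alpha$, define
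$$\hat\psi_t=\hat\Theta_j'\mathbf X_t(\hat\tau)\hat U_t,\qquad \hat a_j=\hat\alpha_j+\frac1n\sum_t\hat\psi_t,\qquad\hat\sigma_j=\|\hat\psi\|_n .$$

**Assumption 4.** *We have $|\delta_\perp|\ge\kappa$ for a constant $\kappa>0$, $\sum_k\min(|\Theta_{jk}|,\lambda)\le s\lambda$, and $s\mathcal L^{3/2}=o(\sqrt n)$.*

The second condition holds when $\Theta_j$ has at most $s$ nonzero entries.

**Theorem 5.** *Under Assumptions 1, 3 and 4,*
$$\sqrt n\,(\hat a_j-\alpha_{0j})/\hat\sigma_j\xrightarrow{d}N(0,1),\qquad\hat\sigma_j=O_P(1).$$
*The intervals $\hat a_j\pm z_{1-\epsilon/2}\hat\sigma_j/\sqrt n$ therefore have uniform asymptotic coverage $1-\epsilon$.*

## 6 Conclusion

Under Assumption 1, a marginal tail bound with exponent above one makes a threshold autoregression weakly dependent, uniformly in its dimension. With a sub-Gaussian design, the threshold Lasso and its desparsified version thus need no separate dependence assumption. Our constants are free of $p$, but they are not optimized and can be large. The boundary case $\nu=1$ remains open, as does the smallest number of moments needed in Theorem 1.

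## 7 Appendix

### 7.1 Preliminary lemmas

Constants in this subsection depend only on $M$.

A *word* is a sequence $\sigma=(r_1,\dots,r_T)$ of regimes. To *freeze* $\sigma$ is to run (1.1) with these regimes, whatever the values of $Q_t$. Induction on $t$ gives the following fact.

**(F)** For a given initial state and given innovations, the true path has word $\sigma$ if and only if the frozen path has $Q_{t-d}\in I_{r_t}$ for all $t\le T$. In that case the two paths coincide.

**Lemma 1.** *There is $C_1\ge1$ with the following property. Let $\Gamma\ge G_T$ and $\theta=\{1+1/(C_1\Gamma^2)\}^{-1}$. Suppose $x_{1-\ell},\dots,x_n$ and $r_1,\dots,r_n$ obey the sign rule, and $n\le T-\ell$. Then*
$$|z_n|^2\le C\Gamma^2\Big(\theta^n|z_0|^2+\sum_{t=1}^n\theta^{n-t}|u_t|^2\Big). \tag{7.1}$$
*Moreover, there is a constant $C$ such that $T\ge CG_T^2\log(2G_T)$ implies $G\le CG_T$.*

*Proof.* First take a skeleton path of length $n\le T$. Let $\mu=1+\eta$ with $0<\eta\le1$. The path $\tilde x_t=\mu^tx_t$ obeys the sign rule with the same regimes. Its inputs are
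$$\tilde u_t=\mu^tu_t+A_{r_t}\big((\mu^i-1)\tilde x_{t-i}\big)_{i=1}^{\ell}.$$
Put $E_t=\sum_{i\le t}|\tilde u_i|^2$. By (2.1), $|\tilde x_t|^2\le\Gamma^2E_t$. Hence
$$E_t\le(1+C_1\eta^2\Gamma^2)E_{t-1}+2\mu^{2t}|u_t|^2 .$$
For $\eta=1/(C_1\Gamma^2)$, the factor in parentheses equals $\mu=1/\theta$. Therefore
$$|x_n|^2\le\Gamma^2\mu^{-2n}E_n\le2\Gamma^2\sum_{t\le n}\theta^{n-t}|u_t|^2 .$$
A nonzero initial state can be reached from rest in $\ell$ steps that obey the sign rule, with inputs of norm at most $(1+M)|z_0|$. Since $\theta\ge1/2$, summing over the $\ell$ lags gives (7.1).

For the last claim, take $\Gamma=G_T$ and $n=T-\ell$. The condition on $T$ gives $C\Gamma^2\theta^n\le1/2$. Every skeleton path then satisfies
$$|z_t|^2\le\tfrac12|z_{t-n}|^2+CG_T^2\sum_{t-n<i\le t}|u_i|^2 .$$
Iterate backwards until the time index is nonpositive. ∎

**Lemma 2.** *Let $F$ be the density of $\varepsilon=(\varepsilon_1',\dots,\varepsilon_T')'$.*

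*(i) If $O$ has $m$ orthonormal columns, the density $g$ of $O'\varepsilon$ satisfies $e^{-C(m+|y|^2)}\le g(y)\le M^{m/2}$.*

*(ii) For every vector $b$, $E[\log F(\varepsilon)-\log F(\varepsilon+b)]_+\le C(|b|+|b|^2)$.*

*(iii) If $O$ has one or two orthonormal columns, then $O'Z_t$ has conditional density at most $C$ given $(X_i)_{i\le t-\ell}$.*

*Proof.* (i) The function $\log F(x)+M|x|^2/2$ is convex. By Hölder's inequality, integrals of log-convex functions are log-convex. So $\log g(y)+M|y|^2/2$ is convex. It is finite almost everywhere, hence everywhere. At each $y$, a subgradient gives a vector $\xi$ with
$$g(y+b)\ge g(y)\exp(\xi'b-M|b|^2/2)\quad\text{for all } b.$$
Integrating over $b$ gives the upper bound.

The ball of radius $M\sqrt{2m}$ has probability at least $1/2$ and volume at most $C^m$. It therefore contains a point $y_0$ with $g(y_0)\ge e^{-Cm}$. Midpoint convexity gives
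$$g(y)\,g(2y_0-y)\ge g(y_0)^2e^{-M|y-y_0|^2}.$$
The lower bound now follows from the upper bound.

(ii) Let $S=\nabla\log F(\varepsilon)$, which exists almost surely. Then
$$\log F(\varepsilon)-\log F(\varepsilon+b)\le-b'S+M|b|^2/2 .$$
This also gives $Ee^{b'S}\le e^{M|b|^2/2}$. Applying it to unit vectors and rescaling yields $E|b'S|\le C|b|$.

(iii) For a frozen word, $Z_t$ is an affine bijection of the last $\ell$ innovations, and the inverse has Lipschitz constant at most $C$. So (i) bounds the density of $O'Z_t$ in the frozen model. Use (F) and sum over the $R^\ell$ words. ∎

The next lemma bounds the cost of steering the threshold variable.

**Lemma 3.** *Fix $T$ and a unit vector $v$. Each word $\sigma$ of length $T$ has a matrix $P_\sigma$, of rank at most $T$ and norm at most $C$, with the following property.*

*Let $z$ be an initial state, let $\xi_1,\dots,\xi_T\in\mathbb R^p$, and let $\sigma$ be the word that they generate in (1.1). Let $u_t$ be the inputs of $\xi$ under $\sigma$, computed with $\xi_t=0$ for $t\le0$. Given $Z_0=z$, the density of*
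$$\Xi=(Q_1,\dots,Q_{T-1},v'X_T)$$
*at $(w'\xi_1,\dots,w'\xi_{T-1},v'\xi_T)$ is at least*
$$(CG_T)^{-T}\exp\Big\{-C\sum_t|u_t|^2-C|P_\sigma z|^2\Big\}.$$

*Proof.* The word is a function of $z$ and $\Xi$. By (F), we may freeze $\sigma$. Then $\Xi$ is affine in $\varepsilon$. By Gram–Schmidt, its linear part is $\Lambda O'$, where $O$ has $T$ orthonormal columns and $\Lambda$ is lower triangular.

The entry $\Lambda_{tt}$ is the largest value of row $t$ of the linear part on unit vectors annihilated by the earlier rows. It is positive because $B_{r_t}$ is invertible. Such a unit vector generates a path from rest with $w'x_i=0$ for $i<t$, and with inputs of total norm at most $M$. Up to time $t$ this is a skeleton path, whatever the word. Hence $\Lambda_{tt}\le MG_T$.

The innovations that produce $\xi$ from $z$ have the form $e+J_\sigma z$, where $|e|^2\le C(T+\sum_t|u_t|^2)$ and $\|J_\sigma\|\le C$. The density in question is $g(O'e+O'J_\sigma z)/\det\Lambda$. Put $P_\sigma=O'J_\sigma$ and apply Lemma 2(i). ∎

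### 7.2 Proof of Theorem 1

Constants in Steps 1–3 depend only on $(M,\bar G)$. Later constants may also depend on $K$. Take $\Gamma=\bar G$ in Lemma 1, so that (7.1) holds for every $n$. By adding a column to $W$, we may assume that its range contains $w$. Call a state *silent* if each of its $\ell$ components is orthogonal to $w$.

**Step 1. A low-rank correction that contracts.** Fix $L\ge\ell$ and a word $\sigma$ of length $L$. Let $x(z,u)$ be the path $x_t=A_{r_t}z_{t-1}+u_t$ started from $z$. Let $u^z$ be the input that makes this path zero at times $1,\dots,L$. It is linear in $z$, vanishes after time $\ell$, and has $|u^z|\le C|z|$. For $t\ge1$,
$$x_t(z,u)=x_t(0,u-u^z).$$

Give the inputs the Hilbert norm $|u|_*^2=\sum_t\theta^{-t}|u_t|^2$. Let $I-\Pi_\sigma$ be the orthogonal projection, in this norm, onto
$$\{u:\ W'x_t(0,u)=0\text{ for }1\le t\le L\}.$$
Then $\Pi_\sigma$ has rank at most $hL$. Put $H_\sigma z=\Pi_\sigma u^z$, so that $\|H_\sigma\|\le C$. Let $\Psi_\sigma z$ be the state at time $L$ of $x(z,H_\sigma z)$.

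For $t\ge1$ this path equals $x(0,-(I-\Pi_\sigma)u^z)$, so it satisfies
$$W'x_t=0,\qquad1\le t\le L. \tag{7.2}$$
The latter path is thus a skeleton path for every word. By (7.1),
$$|\Psi_\sigma z|^2\le C\theta^L|u^z|_*^2\le C\theta^L|z|^2,$$
with $C$ free of $L$, $\sigma$ and $W$.

Fix $L$ so large that $\|\Psi_\sigma\|\le1/8$ and the coefficient of $|z_0|^2$ in (7.1), at $n=L$, is at most $1/64$. Set $q_0=\max(2,L\log_2R)$. For $q\ge q_0$ we have $R^{L/q}\le2$.

**Step 2. A seminorm.** Take $P_\sigma$ from Lemma 3 with $T=L$ and $v=w$. Define
$$N_W(z)=\sum_{j\ge0}2^j\max|H\Psi_{\sigma_1}\cdots\Psi_{\sigma_j}z| .$$
The maximum is over the words $\sigma_1,\dots,\sigma_j$ and over all $H$ of the form $H_\sigma$ or $P_\sigma$. For $q\ge q_0$ and any random state $\xi$,
$$N_W(\Psi_\sigma z)\le\tfrac12N_W(z),\qquad N_W(z)\le C|z|,\qquad\|N_W(\xi)\|_{L^q}\le C\sqrt h\,\|\xi\|_{(q)}. \tag{7.3}$$

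The first two bounds are immediate. For the third, a matrix $J$ of rank $m$ satisfies $\||J\xi|\|_{L^q}\le\|J\|\sqrt m\,\|\xi\|_{(q)}$. The $L^q$ norm of a maximum of $k$ variables is at most $k^{1/q}$ times the largest of their norms. The $j$th term involves at most $2R^{L(j+1)}$ matrices, each of norm at most $C8^{-j}$ and rank at most $hL$. Its $L^q$ norm is therefore at most $C2^{-j}\sqrt h\,\|\xi\|_{(q)}$.

Write $N=N_w$. Steps 3 and 5 use the matrices built with $W=w$.

**Step 3. Drift and moments.** Run (1.1) for a block of $L$ periods from $z=m+e$, where $e$ is silent. Let $\sigma$ be the realized word, and put $\omega=(B_{r_t}\varepsilon_t)_t$ and $a=(a_{r_t})_t$. The path is the sum of
$$x(e,\ \omega-\Pi_\sigma\omega+H_\sigma e)\qquad\text{and}\qquad x(m,\ a+\Pi_\sigma\omega-H_\sigma e).$$
Call their terminal states $e^+$ and $m^+$.

For $t\ge1$ the first path equals $x(0,(I-\Pi_\sigma)(\omega-u^e))$, so it is orthogonal to $w$ throughout. Thus $e^+$ is silent, and
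$$e^+=\Psi_\sigma e+\Gamma_\sigma\varepsilon,\qquad\|\Gamma_\sigma\|\le C. \tag{7.4}$$

The second path has $w$-component $Q_t$ at every $t\ge1-\ell$. Subtract from it $w$ times the projection of $Q_t$ onto $[-M,M]$. The remaining $w$-component is positive only if $Q_t>M$, and negative only if $Q_t<-M$. The modified path therefore obeys the sign rule with the word $\sigma$. Its states and inputs have changed by at most $C$.

Put $\zeta=1+\max_\sigma\{|\Pi_\sigma\omega|+N(\Gamma_\sigma\varepsilon)\}$, with $\omega$ computed for each word. This variable depends only on the innovations of the block. We have $\|\zeta\|_{L^q}\le C\|\varepsilon_t\|_{(q)}$, where we use $\|\varepsilon_t\|_{(2)}\ge c$ from Lemma 2(i). Now (7.1), (7.3) and (7.4) give
$$|m^+|\le\tfrac18|m|+C_2\{N(e)+\zeta\},\qquad N(e^+)\le\tfrac12N(e)+\zeta . \tag{7.5}$$

Define the seminorm
$$V(z)=\inf\{|m|+4C_2N(e):\ z=m+e,\ e\text{ silent}\}.$$
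Then
$$V(Z_L)\le\tfrac34V(Z_0)+5C_2\zeta,\qquad N\le CV,\qquad\|V(\xi)\|_{L^q}\le C\|\xi\|_{(q)}. \tag{7.6}$$
For the last bound, take $e$ to be the orthogonal projection of $\xi$ onto the silent states. Then $m$ lies in a fixed space of dimension $\ell$.

Start from this orthogonal decomposition of $Z_0$ and iterate $(m,e)\mapsto(m^+,e^+)$. Taking a maximum over words in (7.4) gives
$$\|e^+\|_{(q)}\le\tfrac14\|e\|_{(q)}+C\|\varepsilon_t\|_{(q)} .$$
Together with (7.3) and (7.5), this yields
$$\sup_j\|Z_{jL}\|_{(q)}\le C\big(\|Z_0\|_{(q)}+\|\varepsilon_t\|_{(q)}\big),\qquad q\ge q_0. \tag{7.7}$$

**Step 4. Two couplings of one block.** Call $z$ and $\tilde z$ *matched* if $D=\tilde z-z$ is silent.

*Matching.* Suppose $V(z)$ and $V(\tilde z)$ are bounded by a constant. Apply Lemma 3 with $\xi_t=b_tw$, and note that $|P_\sigma z|\le N(z)\le CV(z)$. From either state, $(Q_1,\dots,Q_L)$ has density at least $c$ on $[0,1]^L$. The blocks can thus be coupled so that the terminal states are matched with probability at least $c$.

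*Tracking.* Suppose $z$ and $\tilde z$ are matched. We construct a coupling under which the event
$$W'X_t=W'\tilde X_t\ \ (1\le t\le L),\qquad\tilde Z_L-Z_L=\Psi_\sigma D\ \text{ for some }\sigma$$
has probability at least
$$\exp\{-C(N_W(D)+N_W(D)^2)\}. \tag{7.8}$$

Let $b_\sigma=(B_{r_t}^{-1}(H_\sigma D)_t)_t$. Compare the frozen path from $z$, with innovations $\varepsilon$, to the frozen path from $\tilde z$, with innovations $\varepsilon+b_\sigma$. Their difference is $x(D,H_\sigma D)$. By (7.2) and the matching, they have the same $Q_t$ for $1-\ell\le t\le L$.

By (F), translation by $b_\sigma$ maps the innovations that give the word $\sigma$ from $z$ *onto* those that give $\sigma$ from $\tilde z$. Each of these two families of sets partitions $\mathbb R^{pL}$. So $\Phi(\varepsilon)=\varepsilon+b_{\sigma(\varepsilon)}$ is a bijection that preserves Lebesgue measure.

Draw $\varepsilon$ from $F$. With probability $\min\{1,F(\Phi\varepsilon)/F(\varepsilon)\}$, declare success and set $\tilde\varepsilon=\Phi\varepsilon$. On success, $\tilde\varepsilon$ has subdensity $\min(F\circ\Phi^{-1},F)\le F$. We can therefore define it on failure so that its law is $F$. By Jensen's inequality, the success probability is at least
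$$\exp\Big\{-\sum_\sigma E[\log F(\varepsilon)-\log F(\varepsilon+b_\sigma)]_+\Big\}.$$
Lemma 2(ii) and $|b_\sigma|\le MN_W(D)$ give (7.8).

**Step 5. Repeated trials.** Now take $q=q_0$. Put $D_j=\tilde Z_{jL}-Z_{jL}$ and $S_j=1+V(Z_{jL})+V(\tilde Z_{jL})$. In every coupling below, each copy's next block of innovations has law $F$ given the joint past. By (7.6),
$$E[S_{j+1}\mid\text{past}]\le\tfrac34S_j+C_3 .$$

Run the copies independently until $S_j\le8C_3$. During this wait, $(8/7)^jS_j$ is a supermartingale. A wait that starts at level $S$ thus satisfies $E(8/7)^{\text{wait}}\le S$.

Then start a *trial*. Its first block uses the matching coupling. That block succeeds if the states end up matched with $N(D)\le C_4$. By (7.6) and Markov's inequality, this has probability at least $c$ when $C_4$ is large. Later blocks use the tracking coupling with $W=w$. At the first failure the trial ends and a new wait begins.

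Each successful tracking block at least halves $N(D)$. By (7.8), a trial never fails with probability at least $c$, and it fails at its $i$th block with probability at most $C2^{-i}$.

By (7.6), the value of $S$ at $i$ blocks after the start of a trial has conditional $L^2$ norm at most $C$. Let $\Upsilon$ be the length of a failed trial plus the wait that follows it. The Cauchy–Schwarz inequality gives
$$E[(8/7)^\Upsilon;\ \text{failure}]\le C\sum_i(8/7)^i2^{-i/2}\le C .$$
Failure has probability at most $1-c$. Hölder's inequality then gives a constant $\gamma\in(0,\log(8/7))$ with
$$E[e^{\gamma\Upsilon};\ \text{failure}]\le1-c/2 .$$
These bounds hold conditionally on the past at the start of each trial.

Let $j^*$ be the block at which the trial that never fails begins. Summing over the number of failed trials,
$$Ee^{\gamma j^*}\le C\,ES_0\le C\Omega,\qquad\Omega:=1+\|Z_0\|_{(q)}+\|\tilde Z_0\|_{(q)} .$$

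**Step 6. Conclusion.** Run this coupling for $2j$ blocks. Let $\mathcal E$ be the event that the states are then matched and that $D_{2j}$ is a product of $j$ of the matrices $\Psi_\sigma$ of Step 5 applied to $D_j$. Then
$$\mathbb P(\mathcal E^c)\le\mathbb P\{j^*\ge j\}\le C\Omega e^{-\gamma j}.$$

On $\mathcal E$, continue with the tracking coupling for the given $W$. By (7.3) and (7.8), it ever fails with conditional probability at most $CN_W(D_{2j})$. There are at most $R^{Lj}$ possible products, each of norm at most $8^{-j}$. By (7.3) and (7.7),
$$E[N_W(D_{2j});\mathcal E]\le R^{Lj/q}\,8^{-j}\,C\sqrt h\,\|D_j\|_{(q)}\le C\Omega\sqrt h\,4^{-j}.$$
For each $k$ we have thus built a coupling with
$$\mathbb P\{W'X_t\ne W'\tilde X_t\text{ for some }t\ge k\}\le C\Omega\sqrt h\,e^{-ck}. \tag{7.9}$$

Let $\pi_j$ be the law of $Z_{jL}$ started at zero. Apply (7.9) with $W=I_p$, $Z_0=0$ and $\tilde Z_0\sim\pi_i$. By (7.7), $\Omega$ is bounded uniformly in $i$. So $(\pi_j)$ is Cauchy in total variation, and its limit $\pi$ is invariant for the $L$-step kernel.

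By (7.9), the $L$-step chain converges to $\pi$ from every fixed state. Hence $\pi$ is its only invariant law. The one-step image of $\pi$ is also $L$-step invariant, so it equals $\pi$. This proves existence and uniqueness. Part (i) follows from (7.7) and Fatou's lemma.

For (ii), draw $Z_0$ and $\tilde Z_0$ independently from $\pi$, so that $\Omega\le C$. By the Markov property and the convexity of total variation, $\beta_W(k)$ is at most the left side of (7.9). ∎

### 7.3 Proof of Theorem 2

Constants depend only on $(M,K,\nu)$. Assumption 2 gives $\|Z_0\|_{(2)}\le C$.

Fix $T$. Choose a unit vector $v$ and a skeleton path with $\sum_t|u_t|^2\le1$ whose value at time $T$ has $v$-component at least $G_T/2$. Insert $d$ zeros at the start of the path, so that its length is $n=T+d$.

The first $d$ regimes now act on the zero state and may be chosen freely. Choose them to be the most likely value of $(r_1,\dots,r_d)$ under the stationary law. The corresponding event is determined by $Z_0$ and has probability at least $R^{-d}$. Let $\sigma$ be the resulting word of length $n$.

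The matrix $P_\sigma$ of Lemma 3 has rank at most $n$, so $E|P_\sigma Z_0|^2\le Cn$. By Markov's inequality there is an event $\mathcal E$, determined by $Z_0$ and of probability at least $R^{-d}/2$, on which the first $d$ regimes are the chosen ones and $|P_\sigma Z_0|^2\le Cn$.

For $y>0$, consider the target paths
$$\xi_t=yx_t+b_tw\quad(t<n),\qquad\xi_n=yx_n+b_nv .$$
For $t\le n-d$, let $b_t$ range over an interval of length $1/M$ in $I_{r_{t+d}}\cap[-M-1,M+1]$. For $t>n-d$, let $b_t$ range over $[0,1/M]$.

By the sign rule, $w'\xi_t\in I_{r_{t+d}}$ for $t\le n-d$. On $\mathcal E$, every target therefore generates $\sigma$. Its inputs have squared norm at most $C(y^2+n)$, and $v'\xi_n\ge yG_T/2$. Integrate the bound of Lemma 3 over the cube of values of $b$, and use $G_n\le CG_T$. This gives
$$\mathbb P\{v'X_n\ge yG_T/2\}\ge\exp\{-Cy^2-CT\log(2G_T)\}. \tag{7.10}$$

Take $y^2=T\log(2G_T)$. Comparing (7.10) with Assumption 2 gives $(yG_T)^\nu\le Cy^2$, that is,
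$$G_T^2\le C\{T\log(2G_T)\}^{(2-\nu)/\nu}\qquad\text{for every }T .$$
Since $\nu>1$, the exponent is less than one. Hence $G_T^2\log(2G_T)\le CT^{1-c}$. The last claim of Lemma 1 then applies at a value of $T$ that depends only on $(M,K,\nu)$. So $G\le C$.

Finally, $|v'\varepsilon_t|\le\sum_r|v'B_r^{-1}(X_t-a_r-A_rZ_{t-1})|$. Thus
$$\|\varepsilon_t\|_{(q)}\le C(1+\|X_t\|_{(q)})\qquad\text{for all }q\ge2. \tag{7.11}$$
The right side is bounded at $q=q_0$, and Theorem 1 completes the proof. ∎

In Corollary 1, (a) implies (b) by Theorem 2, and (b) implies (c) by Theorem 1(i). Statement (c) is (a) with $\nu=2$.

### 7.4 Proof of Theorem 3

Assumption 2 for one exponent implies it for every smaller exponent, with a different $K$. We may therefore take $\nu\in[2/3,1)$. Constants depend only on $\nu$.

Put $\gamma=(2-\nu)/\nu\in(1,2]$. For a large integer $m$, let $T=\lceil m^\gamma\rceil$ and $\rho=1-1/T$. Define
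$$X_{1t}=\varepsilon_{1t},\qquad X_{2t}=\rho X_{2,t-1}\mathbf 1\{X_{1,t-1}+X_{2,t-1}/m\ge0\}+\varepsilon_{2t}.$$
Here $w$ is proportional to $(1,1/m)'$. Assumption 1 holds with $M=2$. Each model has finite gain, so it has a unique stationary solution.

**Tails.** We have $E\cosh(\mu X_{2t})\le e^{\mu^2/2}E\cosh(\mu\rho X_{2,t-1})$. Iterating from zero and passing to the limit gives
$$\mathbb P\{|X_{2t}|>x\}\le2e^{-x^2/(2T)}. \tag{7.12}$$

The process regenerates whenever the indicator vanishes. During a cycle, $X_2$ follows a Gaussian autoregression $Y_1,Y_2,\dots$ with $\operatorname{Var}Y_i\le i$. Let $\Phi$ now denote the standard normal distribution function. The cycle length $\Upsilon$ satisfies
$$\mathbb P\{\Upsilon>j\}=E\prod_{i\le j}\Phi(Y_i/m).$$
For $j\le m$, this is at most $\Phi(1)^j+je^{-j/2}\le Ce^{-cj}$.

The correlation matrix of $Y_T,Y_{2T},\dots,Y_{jT}$ has norm at most 3. Apply Gaussian concentration to the sum of $\min(1,y_-)$ over the standardized values. Except with probability $e^{-cj}$, at least $cj$ of the values are negative. Each negative value contributes a factor of at most $1/2$ to the product. So $\mathbb P\{\Upsilon>jT\}\le2e^{-cj}$ and $\|\Upsilon\|_{L^2}\le CT$.

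By the Cauchy–Schwarz inequality, $E(\Upsilon-m)_+\le CTe^{-cm}$. It follows that $E(\Upsilon-j)_+\le Ce^{-cj}$ for $j\le m$. For $1\le x\le m$, the cycle formula for the stationary law gives
$$\mathbb P\{|X_{2t}|>x\}\le\sum_{i\le x}\mathbb P\{|Y_i|>x\}+E(\Upsilon-\lfloor x\rfloor)_+\le Ce^{-cx}.$$
For $1\le x\le m^{1/\nu}$, the tail is thus at most $Ce^{-c\min(x,m)}\le Ce^{-cx^\nu}$. For $x\ge m^{1/\nu}$ we have $x^2/T\ge x^\nu/2$, and (7.12) applies. So Assumption 2 holds with $K$ free of $m$.

**Dependence.** Let $\mathcal E=\{X_{20}\ge m\log m,\ X_{10}\ge0\}$ and $j=\lceil m\log m\rceil$. For large $m$, $j\le T/2$. By the tail bound, both coordinates are nonnegative at time $-j$ with probability at least $c$. If the next $j$ innovations have $\varepsilon_{1t}\ge0$ and $\varepsilon_{2t}\ge2$, then $\mathcal E$ occurs. Hence $\mathbb P(\mathcal E)\ge e^{-Cm\log m}$.

Put $k=\lfloor T/2\rfloor$, so that $\rho^k\ge1/2$. With probability tending to one, for all $1\le t\le k$,
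$$|\varepsilon_{1t}|\le\tfrac18\log m,\qquad\Big|\sum_{i=1}^t\rho^{t-i}\varepsilon_{2i}\Big|\le\tfrac14m\log m .$$
The second bound uses $T\le m^2$. On $\mathcal E$, these inequalities exclude regeneration and give $Q_k\ge(\log m)/12$. The unconditional probability of the last event tends to zero. For large $m$, therefore,
$$\beta_w(k)\ge\tfrac12e^{-Cm\log m}.$$
Since $m\log m=o(k)$, no common geometric bound holds. ∎

### 7.5 Proofs for Sections 4 and 5

Put $b=\sqrt{\mathcal L/n}$, and write $\langle\cdot,\cdot\rangle_n$ for the empirical inner product. By (7.11), $E[e^{\mu U_t}\mid\text{past}]\le e^{C\mu^2}$. By Lemma 2(i), the conditional variance of $U_t$ is at least $c$.

The same lemma shows that, given the past, the density of $Q_t$ lies between $ce^{-C(y-\mu_t)^2}$ and $C$, where $\mu_t=w'(a_{r_t}+A_{r_t}Z_{t-1})$. Hence $\{Q_t<t_0\}$ and $\{Q_t\ge t_1\}$ each have probability at least $c$. Lemma 2(iii) then gives
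$$E(v'Z_{t-1})^2\mathbf 1\{Q_{t-d}\in I\}\ge c|v|^2\quad\text{for }I=(-\infty,t_0)\text{ and }I=[t_1,\infty). \tag{7.13}$$
So the eigenvalues of $\Sigma$ lie in $[c,C]$, and $c\le|\Theta_j|\le C$.

Let $\mathcal V$ consist of the coordinate vectors of $\mathbb R^{p\ell}$, the vector $\delta_0$, the two halves of $\Theta_j$, and the vectors $A_r'w$. All have norm at most $C$. Put $g_\tau=(\mathbf X(\tau)-\mathbf X(\tau_0))\alpha_0$. Let $k(\tau)$ count the observations that $\tau$ and $\tau_0$ classify differently. Let $k_\eta(\tau)$ count those among them with $|Z_{t-1}'\delta_0|\le\eta$.

**Lemma 4.** *With probability tending to one:*

*(a) $|U_t|$ and $|v'Z_{t-1}|$ are at most $C\sqrt{\mathcal L}$ for all $t\le n$ and $v\in\mathcal V$.*

*(b) The sample mean of $(v_1'Z_{t-1})(v_2'Z_{t-1})\mathbf 1\{Q_{t-d}\in I\}$ is within $Cb$ of its expectation. This holds for all $v_1,v_2\in\mathcal V$ and for $I$ equal to $\mathbb R$, $(-\infty,t_0)$, $[t_1,\infty)$ or $(-\infty,\tau_0)$.*

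*(c) For all $\tau\in\mathbb T$, $|\langle\xi,U\rangle_n|\le Cb(\|\xi\|_n+b)$ whenever $\xi$ is a column of $\mathbf X(\tau)$, or $g_\tau$, or $(\mathbf X(\tau)-\mathbf X(\tau_0))\Theta_j$.*

*(d) If $|\delta_\perp|\ge\kappa$ and $\eta>0$ is fixed, then for all $\tau\in\mathbb T$,*
$$cn|\tau-\tau_0|-C\mathcal L\le k(\tau)\le Cn|\tau-\tau_0|+C\mathcal L,\qquad k_\eta(\tau)\le C\eta n|\tau-\tau_0|+C\mathcal L .$$

*Proof.* Part (a) is a union bound.

For (b), each summand is a function of at most $2\ell+1$ projections of $X$ at $\ell$ consecutive dates. By Theorem 2, the summands have strong mixing coefficients at most $\min(1/4,Ce^{-ck})\le e^{-c'k}$.

We use Theorem 2 of Merlevède et al. (2009). For centered stationary variables $\xi_t$ with this mixing rate and $|\xi_t|\le B$, it gives
$$\mathbb P\Big\{\Big|\sum_{t=1}^n\xi_t\Big|\ge x\Big\}\le2\exp\Big\{-\frac{cx^2}{nv^2+B^2+xB\log^2n}\Big\}.$$
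Here $v^2=\operatorname{Var}\xi_0+2\sum_{k\ge1}|\operatorname{Cov}(\xi_0,\xi_k)|$, and $c$ depends only on $c'$.

Truncate the summands at $C\mathcal L$. This changes none of them on the event in (a), and it changes their means by at most $1/n$. Bounded fourth moments and the covariance inequality for strong mixing give $v^2\le C$. Take $x=C\sqrt{n\mathcal L}$, use $\mathcal L^7\le n$, and apply a union bound.

Next, the bounded conditional density of $Q_t$ implies that, with probability $1-O(1/n)$, no two sample values are within $n^{-3}$ of each other. Each $\tau$ then splits the sample like one of its neighbors in a fixed grid of mesh at most $n^{-3}$. It suffices to prove (c) and (d) on that grid.

For (c), each $\xi_t$ is predictable. So $\exp(\mu\sum\xi_tU_t-C\mu^2\sum\xi_t^2)$ has mean at most one. A union bound gives
$$\Big|\sum\xi_tU_t\Big|\le C\mu\sum\xi_t^2+C\mathcal L/\mu$$
for all the listed $\xi$ and all powers of two $\mu\in[n^{-2},1]$. By (a), one such $\mu$ is within a factor of two of $\{\mathcal L/(\sum\xi_t^2+\mathcal L)\}^{1/2}$. This choice gives (c).

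For (d), consider adapted events with conditional probabilities $\pi_t$. By the exponential supermartingale bound, the number that occur lies between $\frac12\sum\pi_t-x$ and $2\sum\pi_t+x$ with probability at least $1-2e^{-x}$. Take $x=C\mathcal L$.

For the events counted by $k(\tau)$, we have $\pi_t\le C|\tau-\tau_0|$. By (b) and stationarity, $|\mu_t|\le C$ for at least half of the relevant dates, with probability tending to one. At those dates $\pi_t\ge c|\tau-\tau_0|$.

For $k_\eta(\tau)$, split the dates into residue classes modulo $\ell$. Within each class, Lemma 2(iii) gives $\pi_t\le C\eta|\tau-\tau_0|/\kappa$. ∎

Work on the event of Lemma 4. Keep only the dates with $Q_{t-d}<t_0$ or $Q_{t-d}\ge t_1$, at which $g_\tau$ vanishes. By (b) and (7.13), for all $\Delta$ and all $\tau\in\mathbb T$,
$$\min\big\{\|\mathbf X(\tau)\Delta\|_n^2,\ \|\mathbf X(\tau)\Delta+g_\tau\|_n^2\big\}\ge c|\Delta|^2-Cb|\Delta|_1^2. \tag{7.14}$$
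Part (b) with $I=\mathbb R$ gives
$$\|\mathbf X(\tau)\Delta\|_n^2\le C|\Delta|^2+Cb|\Delta|_1^2. \tag{7.15}$$

*Proof of Theorem 4.* Put $\Delta=\hat\alpha-\alpha_0$ and $\phi=\mathbf X(\hat\tau)\Delta+g_{\hat\tau}$. By optimality,
$$\|\phi\|_n^2+\lambda|\hat\alpha|_1\le2\langle U,\phi\rangle_n+\lambda|\alpha_0|_1 .$$
By (7.15), $\|g_{\hat\tau}\|_n\le\|\phi\|_n+C|\Delta|_1$. Part (c) therefore gives
$$2\langle U,\phi\rangle_n\le\tfrac12\|\phi\|_n^2+Cb|\Delta|_1+Cb^2 .$$
For large $\lambda_0$, it follows that
$$\|\phi\|_n^2+\lambda|\Delta|_1\le4\lambda\sqrt s\,|\Delta|+Cb^2. \tag{7.16}$$

In particular, $|\Delta|_1\le4\sqrt s|\Delta|+Cb$. Since $sb\to0$, (7.14) gives $\|\phi\|_n^2\ge c|\Delta|^2-Cb^2$. Inserting this in (7.16) yields $|\Delta|\le C\sqrt s\lambda$, and the first two claims follow. By (7.15), also $\|g_{\hat\tau}\|_n^2\le Cs\lambda^2$.

Suppose $|\delta_\perp|\ge\kappa$, and fix a small $\eta$ in (d). Then
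$$n\|g_{\hat\tau}\|_n^2\ge\eta^2\{k(\hat\tau)-k_\eta(\hat\tau)\}\ge cn|\hat\tau-\tau_0|-C\mathcal L .$$
This proves the last claim. It also gives $k(\hat\tau)\le Cs\mathcal L$. ∎

*Proof of Theorem 5.* By (a), (b) and the bound on $k(\hat\tau)$,
$$|\hat\Sigma(\hat\tau)\Theta_j-e_j|_\infty\le Cb+O(s\mathcal L^2/n)\le\lambda .$$
Here the first constant is free of $\lambda_0$, and $s\mathcal L^2/n=o(b)$. So $\Theta_j$ is feasible.

Put $D=\hat\Theta_j-\Theta_j$. Minimality of $|\hat\Theta_j|_1$ and Assumption 4 give $|D|_1\le2\sqrt s|D|+2s\lambda$. Feasibility gives $\|\mathbf X(\hat\tau)D\|_n^2\le2\lambda|D|_1$. By (7.14), $|D|_1\le Cs\lambda$. Part (a) then shows that $\max_t|\hat\Theta_j'\mathbf X_t(\hat\tau)|\le C\sqrt{\mathcal L}$.

Let $\psi_t=\Theta_j'\mathbf X_t(\tau_0)U_t$ and $\xi=(\mathbf X(\hat\tau)-\mathbf X(\tau_0))\Theta_j$. We have $\|\xi\|_n\le C\sqrt{s\mathcal L}\,\lambda$, and
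$$\hat a_j-\alpha_{0j}-\frac1n\sum_t\psi_t=\langle\mathbf X(\hat\tau)D+\xi,U\rangle_n+(e_j-\hat\Sigma(\hat\tau)\hat\Theta_j)'\Delta-\langle\mathbf X(\hat\tau)\hat\Theta_j,g_{\hat\tau}\rangle_n .$$
In absolute value, the first term is at most $C(s+\sqrt{s\mathcal L})\lambda^2$ by (c). The second is at most $Cs\lambda^2$. The third is at most
$$C\sqrt{\mathcal L}\,\{k(\hat\tau)/n\}^{1/2}\|g_{\hat\tau}\|_n\le C\sqrt{\mathcal L}\,s\lambda^2 .$$
All three are $O(s\mathcal L^{3/2}/n)=o(n^{-1/2})$.

The $\psi_t$ are stationary martingale differences with bounded eighth moments and variance $\sigma_j^2\in[c,C]$. Each is a function of boundedly many projections of $X_t,\dots,X_{t-\ell}$. Theorem 2 and the covariance inequality give $\|\psi\|_n^2-\sigma_j^2\to0$ in $L^2$. Also $\max_t|\psi_t|/\sqrt n\to0$ in $L^2$. These two facts verify the conditions of the martingale central limit theorem of McLeish (1974). Hence $\sum_t\psi_t/(\sigma_j\sqrt n)\xrightarrow{d}N(0,1)$.

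Finally, (a) gives
$$\|\hat\psi-\psi\|_n\le C\sqrt{\mathcal L}\,\big(\|\phi\|_n+\|\mathbf X(\hat\tau)D\|_n+\|\xi\|_n\big)\le C\mathcal L\sqrt s\,\lambda\to0 .$$
So $\hat\sigma_j/\sigma_j\to1$ in probability, and the theorem follows. ∎

## References

Cai, T., W. Liu, and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association 106*, 594–607.

Callot, L., M. Caner, A. B. Kock, and J. A. Riquelme (2017). Sharp threshold detection based on sup-norm error rates in high-dimensional models. *Journal of Business & Economic Statistics 35*, 250–264.

Chan, K. S. and H. Tong (1985). On the use of the deterministic Lyapunov function for the ergodicity of stochastic difference equations. *Advances in Applied Probability 17*, 666–678.

Cline, D. B. H. and H. H. Pu (2004). Stability and the Lyapounov exponent of threshold AR-ARCH models. *Annals of Applied Probability 14*, 1920–1949.

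Datko, R. (1970). Extending a theorem of A. M. Liapunov to Hilbert space. *Journal of Mathematical Analysis and Applications 32*, 610–616.

Duffy, J. A., S. Mavroeidis, and S. Wycherley (2023). Stationarity with occasionally binding constraints. arXiv:2307.06190.

Hairer, M. (2002). Exponential mixing properties of stochastic PDEs through asymptotic coupling. *Probability Theory and Related Fields 124*, 345–380.

Halder, S. and G. Michailidis (2022). Robust estimation of sparse, high dimensional time series with polynomial tails. arXiv:2211.07558.

Han, F. and W. B. Wu (2019). Probability inequalities for high dimensional time series under a triangular array framework. arXiv:1907.06577.

Kheifets, I. L. and P. J. Saikkonen (2020). Stationarity and ergodicity of vector STAR models. *Econometric Reviews 39*, 407–414.

Kuksin, S. and A. Shirikyan (2001). A coupling approach to randomly forced nonlinear PDE's. I. *Communications in Mathematical Physics 221*, 351–366.

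Lee, S., M. H. Seo, and Y. Shin (2016). The lasso for high dimensional regression with a possible change point. *Journal of the Royal Statistical Society, Series B 78*, 193–210.

Li, J. and H. Yan (2024). Inference for high-dimensional regression with a possible threshold. arXiv:2404.08105, revised version.

Liebscher, E. (2005). Towards a unified approach for proving geometric ergodicity and mixing properties of nonlinear autoregressive processes. *Journal of Time Series Analysis 26*, 669–689.

Mattingly, J. C. (2002). Exponential convergence for the stochastically forced Navier–Stokes equations and other partially dissipative dynamics. *Communications in Mathematical Physics 230*, 421–462.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Annals of Probability 2*, 620–628.

Merlevède, F., M. Peligrad, and E. Rio (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, IMS Collections 5, 273–292.

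Qin, Q. and J. P. Hobert (2021). On the limitations of single-step drift and minorization in Markov chain convergence analysis. *Annals of Applied Probability 31*, 1633–1659.

Tong, H. and K. S. Lim (1980). Threshold autoregression, limit cycles and cyclical data. *Journal of the Royal Statistical Society, Series B 42*, 245–292.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Annals of Statistics 42*, 1166–1202.

Wong, K. C., Z. Li, and A. Tewari (2020). Lasso guarantees for $\beta$-mixing heavy-tailed time series. *Annals of Statistics 48*, 1124–1142.

Yan, H. (2023). Uniform inference in high-dimensional threshold regression models. Working paper, North Carolina State University.
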